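# Linear Speedup in Convex Federated Learning with Polylogarithmically Many Bits per Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Federated Learning (FL) with stochastic gradients, $N$ clients can reach a given accuracy $N$ times faster than one. We ask how many uploaded bits this linear speedup costs. For a model of dimension $d$ and condition number $\kappa$, the best previous bound we know is $\widetilde O(d\sqrt\kappa)$ bits per client, which accelerated minibatch SGD attains almost without compression. We show that $\widetilde O(d+d\sqrt{\kappa/N})$ bits suffice whenever $d\ge\min\{N,\kappa\}$. The clients may be heterogeneous, and the gradient noise only needs bounded variance. This matches the best bound known for exact gradients. If $N,d\ge\kappa$, each client uploads polylogarithmically many bits per parameter *during the entire training*, which is optimal up to logarithms. We obtain a larger saving for identical clients and a similar result for non-smooth losses. The method varies the compression rate over dyadic time scales. Its large compression errors are controlled by a volume-preservation argument.

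## I. Introduction

Federated Learning trains a model on data that stay with the clients [2]. The clients compute stochastic gradients in parallel, and a *parameter server* (PS) combines them. With a $\mu$-strongly convex loss and gradient variance $\sigma^2$, accuracy $\varepsilon$ then takes time $O(\sigma^2/(\mu N\varepsilon))$, plus terms that do not depend on the noise. The factor $1/N$ is called *linear speedup*.

The price is uplink traffic, which is usually reduced by quantization [3], [4]. Cui, Su, Zhou and Liu [1] asked how a traffic budget should be divided among the rounds to obtain the best final model. They optimized an upper bound for FedAvg in which each update is compressed separately. Behind their question lies a more basic one: how small can the budget be, for any algorithm, before linear speedup is lost?

Compression has so far given no polynomial saving here. Unbiased compressors multiply the gradient variance by the compression ratio. Error feedback avoids this, but its guarantees multiply the number of rounds by that ratio. Thus the bound has stayed at about $d\sqrt\kappa$ bits per client, although $\widetilde O(d+d\sqrt{\kappa/N})$ bits suffice with exact gradients [15], [16].

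In this paper we close that gap. We show that gradient noise costs only logarithmic factors in traffic, even when the noise term of the running time must be optimal up to a constant. In most rounds a client sends a very coarse description of its last few gradients. Occasionally it sends a finer description of a long sum of them. The compression errors are exactly Gaussian, and the PS uses gains matched to their covariance. With this matching, the errors behave like a heat bath at a fixed temperature, and their effect on the loss does not build up over the rounds.

Sec. II reviews related works and Sec. III gives the model. Sec. IV proves convergence. Sec. V derives the rate schedule and our main results, Theorems 2 and 3. Sec. VI compares the bounds and Sec. VII concludes. Proofs are in the appendices.

## II. Related Works

We review model averaging and model compression, and then the sources of our tools.

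### A. FL Model Averaging

Accelerated minibatch SGD [5] has linear speedup with $\widetilde O(\sqrt\kappa)$ rounds. Woodworth *et al.* [6], [7] showed that local steps cannot improve on it in general when the clients must cooperate. Very few rounds suffice under stronger assumptions, such as Lipschitz Hessians [8] or smooth sample losses that can be evaluated at several points [9]. We make neither assumption.

### B. FL Model Compression

Error feedback [10], [11] preserves linear speedup. NEOLITHIC [12], [13] is nearly optimal when an adversary chooses the compressor, and its strongly convex guarantee amounts to $\widetilde O(d\sqrt\kappa)$ bits per client. The lower bounds in those papers do not apply to a compressor designed together with the algorithm.

DIANA [14] averages independent unbiased compression errors, but a compressor of relative variance $\omega$ multiplies its noise term by $1+\omega$. Its accelerated version ADIANA [15], as analyzed in [16], uses $\widetilde O(d+d\sqrt{\kappa/N})$ bits per client with exact gradients. In the other direction, Gaussian mean estimation shows that linear speedup requires $\Omega(d)$ bits per client [17], [18], [19].

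### C. Tools from Other Areas

Noisy dyadic sums are the binary-tree mechanism of differential privacy [20], [21]. Such correlated noise is used for private training in [22] and analyzed in [23]. Producing a prescribed error law from few bits is called channel simulation [24], [25]. Hegazy *et al.* [26] applied it to FL, including the use of quantization error as Langevin noise.

Representing noise and friction by extra Hamiltonian coordinates is classical [27], and our change of variables follows Jarzynski [28]. Hamiltonian dynamics with averaging or restarts has been studied for optimization [29], [30], and we claim no novelty for the noiseless form of our iteration. Our contribution is the choice of gains that makes the tree mechanism volume-preserving, and the resulting communication bounds.

## III. Background and System Model

### A. Federated Learning Basics

Client $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$. The goal is to minimize $F=\frac1N\sum_iF_i$, whose minimizer is $w^*$ and whose minimum is $F^*$.

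In each round, the PS broadcasts a message. Every client then computes stochastic gradients and uploads a prefix-free bit string. Each client shares randomness with the PS. As in [1], only the uplink is charged. We measure:

- $R$, the number of rounds;
- $T$, the parallel time, which is the sum over rounds of the largest number of gradients computed by one client;
- $B$, the expected number of bits uploaded during the whole training, averaged over the clients.

We write $x\lesssim y$ for $x=O(y)$. All hidden constants are absolute.

### B. Compression with Rate Adaptation

We use a variable-length compressor with Gaussian error. It is an instance of channel simulation, and Appendix A gives a direct construction.

**Lemma 1.** *For every $\tau>0$ there is a prefix-free code with shared randomness such that, for every $z\in\mathbb R^d$, both sides obtain a vector $Q_\tau(z)\sim\mathcal N(z,\tau^2I)$. Its expected length is*
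$$O\Big(1+d\ln\big(1+\tfrac{\|z\|^2}{d\tau^2}\big)\Big).$$

Every call uses fresh randomness. When $\|z\|^2\ll d\tau^2$ and $d$ is large, the rate is far below one bit per coordinate.

For $t\ge1$, let $\ell_t$ be the largest power of two dividing $t$, and let $t^-=t-\ell_t$. In round $t$ a client will compress the sum of its gradients from rounds $t^-+1,\dots,t$. The window lengths are $1,2,1,4,1,2,1,8,\dots$.

**Table I. Notation**

| Notation | Meaning |
|---|---|
| $b(t)$ | number of ones in the binary expansion of $t$ |
| $D$ | bound on the expected excess loss at the start of a stage |
| $n=2^m$, $E$ | iterations in a stage, and gradients per client per iteration |
| $U^i_t$, $\widetilde U^i_t$ | window sum of client $i$, and its decoded value |
| $c^i$ | reference vector known to client $i$ and the PS |
| $w_t$, $u_t$ | model and velocity at the PS |

## IV. Convergence Analysis under Model Compression

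The following assumptions cover smooth and non-smooth losses together.

**Assumption 1.** $F_i=f_i+r_i$, where $f_i$ is convex and $L$-smooth, and $r_i$ is convex and $G$-Lipschitz. The average $F$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge1$. The smooth case is $G=0$.

**Assumption 2.** A stochastic gradient of client $i$ is a measurable function of the query point $w$ and a fresh independent seed. Its mean is a subgradient of $F_i$ at $w$, written $\nabla F_i(w)$. Its expected squared distance from this mean is at most $\sigma^2$.

**Assumption 3.** $F(0)-F^*\le\Delta$ and $\frac1N\sum_i\|\nabla f_i(w^*)\|^2\le\zeta^2$.

We write $\nabla F=\frac1N\sum_i\nabla F_i$. The clients are *identical* if $F_i=F$ and $\nabla F_i=\nabla F$ for all $i$.

Training is divided into stages. A stage with parameter $D$ uses $\Lambda=L+G^2/D$, the least power of two $n=2^m$ with $n\ge10^7\Lambda/\mu$, and
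$$h^2=\frac1{10^4n\Lambda},\qquad \theta=\frac{D}{10^3md},\qquad \lambda_t=1+\frac{b(t^-)}m,\qquad \tau_t=\frac{\sqrt{N\theta/m}}{h\lambda_t}.\tag{1}$$
We have not optimized the constants.

**Algorithm 1: Stage$(\bar w,D,E)$**

1. Client $i$ averages $nE$ stochastic gradients at $\bar w$ into $\hat g^i$. It updates $c^i\leftarrow c^i+Q_\tau(\hat g^i-c^i)$ together with the PS, where $d\tau^2=v:=\Lambda D+\sigma^2/(nE)$.
2. The PS independently draws $w_0\sim\mathcal N\big(\bar w,\frac{D}{10^6\Lambda d}I\big)$ and $u_0\sim\mathcal N(0,\theta I)$.
3. For $t=1,\dots,n$:
   - The PS broadcasts $w_t=w_{t-1}+hu_{t-1}$.
   - Client $i$ averages $E$ stochastic gradients at $w_t$ into $g^i_t$.
   - If $t<n$, it forms $U^i_t=\sum_{s=t^-+1}^tg^i_s$ and conveys $\widetilde U^i_t=\ell_tc^i+Q_{\tau_t}(U^i_t-\ell_tc^i)$. The PS sets
$$u_t=u_{t^-}-\frac{h\lambda_t}{N}\sum_{i=1}^N\widetilde U^i_t.\tag{2}$$
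4. The PS returns $\frac1n\sum_{t=1}^nw_t$.

The update (2) starts from $u_{t^-}$, so a new message replaces the earlier messages in its window. The reference vectors affect the code lengths but not the law of the iterates.

**Theorem 1.** *Let Assumptions 1 and 2 hold. If $\mathbb EF(\bar w)-F^*\le D$ and $E\ge\sigma^2/(N\Lambda D)$, then the output $\hat w$ of Algorithm 1 satisfies*
$$\mathbb EF(\hat w)-F^*\le0.9\,D.$$

The proof, in Appendix B, treats all compression errors of a stage as initial momenta of a larger system. The gains $\lambda_t$ make this system preserve volume exactly, while its energy can grow only slightly.

**Remark:** The compression errors in (2) have total variance of order $nD/m^2$. The usual analysis of a noisy momentum method tolerates only $O(D)$. Here, the errors can raise the loss only by giving up energy, which contracts their distribution. Since volume is preserved, the distribution of the model would have to expand in return. Strong convexity allows an expansion of only $O(dm)$ in log-volume, so the energy transferred is $O(\theta dm)$.

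## V. Rate Adaptation for Model Compression

### A. Rate Adaptation Framework

Fix $0<\varepsilon<\Delta$. Let $D_s=0.9^s\Delta$, and let $S=O(\log(2\Delta/\varepsilon))$ be the first index with $D_S\le\varepsilon$. Start from $\bar w=0$ and $c^i=0$. For $s=0,\dots,S-1$, run Algorithm 1 from the previous output with
$$D=D_s,\qquad E=E_s=1+\Big\lfloor\frac{\sigma^2}{N\Lambda_s\sqrt{\varepsilon D_s}}\Big\rfloor,\qquad\text{where }\Lambda_s=L+G^2/D_s.$$

**Theorem 2.** *Let Assumptions 1–3 hold. Put $\chi=G^2/(\mu\varepsilon)$ and $M=\log(2+\kappa+\chi)$. The final output satisfies $\mathbb EF(\hat w)-F^*\le\varepsilon$, and*
$$R\lesssim\kappa S+\chi,\qquad T\lesssim R+\frac{\sigma^2}{\mu N\varepsilon},$$
$$B\lesssim dM^3+dM\,\frac{S\sqrt\kappa+\sqrt\chi}{\sqrt N}+dS+d\ln\Big(1+\frac{\zeta^2}{L\Delta}\Big)+R.$$
*If the clients are identical and Step 1 is omitted, the same holds with*
$$B\lesssim dM^3+dM^2\,\frac{S\sqrt\kappa+\sqrt\chi}{N}+R.$$

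The proof, in Appendix C, adds up the code lengths one dyadic scale at a time.

**Remark:** The bounds on $B$ do not depend on $\sigma$. Apart from $O(1)$ bits per message, the rate in round $t$ of stage $s$ is at most a constant times
$$\ln\Big(1+m^2\Big[\sqrt{\frac\varepsilon{D_s}}\,\frac{\ell_t}n+\frac{\ell_t^2}{nN}\Big]\Big)$$
bits per coordinate. The first term pays for gradient noise. It gives each time scale an equal share of the budget and concentrates the spending in the last stages. In [1], by comparison, the precision follows the learning rate.

### B. Trading Bits for Rounds

For smooth losses, Theorem 2 uses about $\kappa$ rounds. An accelerated outer loop reduces this number. Let $\nu=\sqrt N$ in general, and $\nu=N$ for identical clients. Below, $\widetilde O$ hides polylogarithmic factors in $\kappa$, $\Delta/\varepsilon$ and $2+\zeta^2/(L\varepsilon)$.

**Theorem 3.** *Let Assumptions 1–3 hold with $G=0$. For every $q\in[1,\kappa]$, there is a protocol with $\mathbb EF(\hat w)-F^*\le\varepsilon$ and*
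$$R=\widetilde O(\sqrt{\kappa q}),\qquad T=\widetilde O(\sqrt{\kappa q})+O\Big(\frac{\sigma^2}{\mu N\varepsilon}\Big),\qquad B=\widetilde O\Big(d\sqrt{\frac\kappa q}+\frac{d\sqrt\kappa}{\nu}+\sqrt{\kappa q}\Big).$$
*In particular, if $d\ge\min\{\nu^2,\kappa\}$, then $q=\min\{\nu^2,\kappa\}$ gives $B=\widetilde O(d+d\sqrt\kappa/\nu)$.*

The outer loop is an inexact accelerated proximal method in the style of [31], [32]. A stage supplies an approximate subgradient as well as an approximate minimizer, and this keeps the noise term optimal. See Appendix D.

### C. Optimality

The next bound is essentially known [17], [18], [19]. Appendix E proves it in our model.

**Proposition 1.** *Consider a protocol that uses time at most $T$ and at most $B$ expected bits per client on every instance, and let $\Delta\ge\sigma^2/(2\mu T)$. On some instance with identical quadratic losses,*
$$\mathbb EF(\hat w)-F^*\ge\frac{\sigma^2}{2\mu T(\pi^2+2NB/d)}.$$

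For large $N$, error $O(\sigma^2/(\mu NT))$ therefore requires $B=\Omega(d)$. Hence, when $d\ge\kappa$ and the noise term dominates $T$, Theorem 3 is optimal in $B$ up to logarithms among all protocols for $N\ge\kappa$. For identical clients, $N\ge\sqrt\kappa$ is enough.

### D. Implementation Issues

A client can form all window sums from $O(m)$ stored vectors, and the PS keeps $O(m)$ past velocities. The parameter $\zeta$ need not be known. The compressor runs in polynomial time with high probability.

*Case Study with Lipschitz Losses:* Suppose only that each $F_i$ is convex and $G$-Lipschitz, and that $F$ has a minimizer of norm at most $W$. Let $\varepsilon\le GW$.Add $\frac\mu2\|w\|^2$ to every loss, with $\mu=\varepsilon/W^2$. This raises the minimum by at most $\varepsilon/2$. Apply Theorem 2 with accuracy $\varepsilon/2$, $\kappa=1$, $\Delta=GW$ and $\zeta=G$. For $d\ge G^2W^2/\varepsilon^2$, it gives
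$$T\lesssim\frac{G^2W^2}{\varepsilon^2}+\frac{\sigma^2W^2}{N\varepsilon^2},\qquad B=\widetilde O\Big(d+\frac{dGW}{\varepsilon\sqrt N}\Big).$$
In sufficiently high dimension, both terms of this time bound are optimal even with unlimited communication [33]. The quantized minibatch subgradient method attains the same time with $\widetilde O(dG^2W^2/\varepsilon^2)$ bits per client.

## VI. Performance Comparison

Our comparison is analytical. Table II lists guarantees for smooth losses with $d\ge\kappa$, omitting logarithmic factors. A compressor of relative variance $\omega\le d$ is charged $d/(1+\omega)$ bits.

**Table II. Guarantees for smooth strongly convex losses**

| Method | Noise term of $T$ | Rounds | Bits per client |
|---|---|---|---|
| Accelerated minibatch [5], quantized | $\frac{\sigma^2}{\mu N\varepsilon}$ | $\sqrt\kappa$ | $d\sqrt\kappa$ |
| NEOLITHIC [13] | $\frac{\sigma^2}{\mu N\varepsilon}$ | $(1+\omega)\sqrt\kappa$ | $d\sqrt\kappa$ |
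| DIANA [14] | $\frac{(1+\omega)\sigma^2}{\mu N\varepsilon}$ | $\omega+\kappa+\frac{\omega\kappa}N$ | $d+\frac{d\kappa}{1+\omega}+\frac{d\kappa}N$ |
| ADIANA [15], [16], tuned | exact gradients | $\sqrt\kappa$ | $d+d\sqrt{\kappa/N}$ |
| **Theorem 3** | $\frac{\sigma^2}{\mu N\varepsilon}$ | $\min\{\kappa,\sqrt{N\kappa}\}$ | $d+d\sqrt{\kappa/N}$ |
| **Theorem 3, identical clients** | $\frac{\sigma^2}{\mu N\varepsilon}$ | $\min\{\kappa,N\sqrt\kappa\}$ | $d+d\sqrt\kappa/N$ |

Among the methods with linear speedup, the traffic falls by a factor of $\min\{\sqrt N,\sqrt\kappa\}$. For identical clients the factor is $\min\{N,\sqrt\kappa\}$. The number of rounds grows by the same factor, which does not affect $T$ once the noise term dominates.

## VII. Conclusion

We showed that convex FL can have linear speedup with the uplink traffic previously known only for exact gradients, up to logarithms. With many clients and a large model, the entire training costs polylogarithmically many bits per parameter.

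The protocol needs full participation and client memory, and it does not compress the downlink. We have not shown that $\widetilde O(d)$ bits and $\widetilde O(\sqrt\kappa)$ rounds can be achieved together, nor proved a lower bound matching the term $d\sqrt\kappa/\nu$. The analysis uses convexity, so it does not cover the non-convex losses also studied in [1].

## Appendix A: Proof of Lemma 1

By scaling, take $\tau=1$. We encode an integer $k$ by a prefix-free code of length $O(1+\ln(1+|k|))$.

The client first says whether $\|z\|^2>d$. If so, it sends the nearest integer vector $z_0$. By concavity of the logarithm, this costs $O(d\ln(1+\|z\|^2/d))$ bits. Otherwise $z_0=0$. In both cases $y=z-z_0$ satisfies $\|y\|^2\le\min\{\|z\|^2,d\}$.

The client next sends $J=1+\lfloor\|y\|^2\rfloor$. Put $\alpha=\|y\|/\sqrt J\le1$, and repeat the following $J$ times independently.

Both sides share independent vectors $\xi_1,\xi_2,\ldots\sim\mathcal N(0,I)$. The client privately draws $X\sim\mathcal N(\alpha,1)$ and an independent exponential variable $Y$ of rate $\alpha$. It sends the first index $K$ for which
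$$\langle\xi_K,y/\|y\|\rangle>X-Y.$$
If $y=0$, it sends $K=1$.

The joint density of $(X,X-Y)$ at $(x,s)$ is proportional to $e^{-x^2/2}e^{\alpha s}\mathbf 1\{x>s\}$. Given $X-Y=s$, the variable $X$ is thus a standard Gaussian conditioned to exceed $s$. So is $\langle\xi_K,y/\|y\|\rangle$, and the two have the same law. The orthogonal part of $\xi_K$ is an independent standard Gaussian. Hence $\xi_K\sim\mathcal N(y/\sqrt J,I)$.

The decoder adds the $J$ selected vectors, divides by $\sqrt J$, and adds $z_0$. The result has law $\mathcal N(z,I)$.

Let $\psi$ be the upper tail function of the standard Gaussian. Given $X$ and $Y$, the index $K$ is geometric with mean $1/\psi(X-Y)\le1/\psi(X)$. Therefore
$$\mathbb E\ln K\le\mathbb E\ln\frac1{\psi(X)}\lesssim1+\mathbb EX^2\lesssim1.$$
The indices cost $O(J)$ expected bits, and $J\lesssim1+d\ln(1+\|z\|^2/d)$. Gaussian and geometric tail bounds also give $K\le\operatorname{poly}(1/\delta)$ with probability $1-\delta$. ∎

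## Appendix B: Proof of Theorem 1

Let $f$ and $r$ be the averages of the $f_i$ and the $r_i$. Optimality gives $-\nabla f(w^*)\in\partial r(w^*)$. Hence $\|\nabla f(w^*)\|\le G$, and smoothness and convexity give
$$F(w)-F^*\ge f(w)-f(w^*)-\langle\nabla f(w^*),w-w^*\rangle\ge\frac1{2LN}\sum_i\|\nabla f_i(w)-\nabla f_i(w^*)\|^2.$$
It follows that
$$\frac1N\sum_i\|\nabla F_i(w)-\nabla f_i(w^*)\|^2\le4L(F(w)-F^*)+2G^2,\tag{3}$$
$$\|\nabla F(w)\|^2\le4L(F(w)-F^*)+8G^2.\tag{4}$$
Subgradients grow at most linearly, so all iterates have finite second moments.

Put $g_t=\frac1N\sum_ig^i_t$. By Lemma 1 and (1), the update (2) reads
$$u_t=u_{t^-}-h\lambda_t\sum_{s=t^-+1}^tg_s+\frac{\xi_t}{\sqrt m},\qquad\xi_t\sim\mathcal N(0,\theta I).\tag{5}$$
The vector $\xi_t$ has this law conditionally on the past and on all gradient seeds. Thus $u_0,\xi_1,\dots,\xi_{n-1}$ are independent of each other, of $w_0$, of the seeds, and of the history before Step 2.

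Let $p_0$ be the $n\times d$ matrix with rows $u_0,\xi_1,\dots,\xi_{n-1}$, and let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb R^n$. For $0\le t<n$, let $\mathcal C(t)$ be the set of positive terms of $t,t^-,(t^-)^-,\dots$, with $\mathcal C(0)=\emptyset$. Define
$$a_t=e_0+\frac1{\sqrt m}\sum_{j\in\mathcal C(t)}e_j\quad(0\le t<n),\qquad p_t=p_{t-1}-h\,a_{t-1}g_t^{\top}\quad(1\le t\le n).$$
Since $|\mathcal C(t)|=b(t)\le m$, we have $\|a_t\|^2\le2$. Matrix norms below are Frobenius norms.

**Lemma 2.** *For $0\le t<n$, we have $u_t=p_t^\top a_t$.*

*Proof.* The intervals $(j^-,j]$ with $j\in\mathcal C(t)$ partition $\{1,\dots,t\}$. Fix one of them, and let $s$ belong to it.

The set $\mathcal C(s-1)$ consists of $\mathcal C(j^-)$ and some numbers strictly between $j^-$ and $j$. The set $\mathcal C(t)$ consists of $\mathcal C(j^-)$ and some numbers that are at least $j$. Their intersection is $\mathcal C(j^-)$, so
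$$\langle a_{s-1},a_t\rangle=1+b(j^-)/m=\lambda_j.$$
Consequently,
$$p_t^\top a_t=u_0+\sum_{j\in\mathcal C(t)}\Big(\frac{\xi_j}{\sqrt m}-h\lambda_j\sum_{s=j^-+1}^jg_s\Big).$$
This equals $u_t$ by (5). ∎

Write $\Phi_t=\mathbb EF(w_t)-F^*$ and $K_t=\frac12\mathbb E(\|p_t\|^2-\|p_0\|^2)$. The quantity $K_t$ may be negative, and the next lemma bounds it from below.

**Lemma 3.** *For $0\le t\le n$ and every fixed orthogonal projection $\Pi$ on $\mathbb R^n$ of rank at most two,*
$$\tfrac14\mathbb E\|\Pi p_t\|^2\le K_t+10^{-3}(\Phi_t+D).$$

*Proof.* Condition on the history before Step 2 and on all gradient seeds. Then $g_t$ is a fixed measurable function of $w_t$. By Lemma 2, iteration $t$ is the composition of
$$(w,p)\mapsto(w+hp^\top a_{t-1},\,p)\qquad\text{and}\qquad(w,p)\mapsto(w,\,p-h\,a_{t-1}g_t(w)^\top).$$
Each map translates one variable by a function of the other. By Fubini's theorem, each preserves Lebesgue measure. No continuity of $g_t$ is needed.

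Put $s_0^2=D/(10^6\Lambda d)$ and $s_1^2=D/(\mu d)$. Let $\phi_0$ be the conditional density of $(w_0,p_0)$. Under $\phi_0$, we have $w\sim\mathcal N(\bar w,s_0^2I)$, and the entries of $p$ are independent $\mathcal N(0,\theta)$ variables.

Let $\phi_1$ be the density under which $w\sim\mathcal N(w^*,s_1^2I)$ and, independently, the columns of $p$ are independent $\mathcal N(0,\theta(I+\Pi))$ vectors. Preservation of measure gives
$$\mathbb E\,\frac{\phi_1(w_t,p_t)}{\phi_0(w_0,p_0)}=\int\phi_1=1.$$
Remove the conditioning and apply Jensen's inequality. This gives $\mathbb E\ln\phi_1(w_t,p_t)\le\mathbb E\ln\phi_0(w_0,p_0)$.

We have $(I+\Pi)^{-1}=I-\Pi/2$ and $\det(I+\Pi)\le4$. Insert the two densities, multiply by $\theta$, and drop the favorable term $\theta d/2$:
$$\tfrac14\mathbb E\|\Pi p_t\|^2\le K_t+\frac{\theta}{2s_1^2}\mathbb E\|w_t-w^*\|^2+\frac{\theta d}2\ln\frac{4s_1^2}{s_0^2}.$$
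By strong convexity, the middle term is at most $\theta d\,\Phi_t/D\le10^{-3}\Phi_t$. Since $4s_1^2/s_0^2=4\cdot10^6\Lambda/\mu\le n$, the last term is at most $\theta dm=10^{-3}D$. ∎

**Lemma 4.** *For $t$ and $\Pi$ as in Lemma 3,*
$$\Phi_t+\tfrac14\mathbb E\|\Pi p_t\|^2\le1.01\,D.$$

*Proof.* The initial perturbation has mean zero, and $G^2\le\Lambda D$. Hence
$$\Phi_0\le D+\tfrac L2ds_0^2+G\sqrt{ds_0^2}\le1.002\,D.$$
Convexity and Lemma 2 give
$$F(w_t)-F(w_{t-1})\le h\langle\nabla F(w_t),u_{t-1}\rangle,$$
$$\tfrac12\|p_t\|^2-\tfrac12\|p_{t-1}\|^2=-h\langle g_t,u_{t-1}\rangle+\tfrac{h^2}2\|a_{t-1}\|^2\|g_t\|^2.$$
The inner products cancel in expectation. By (4) and the hypothesis on $E$,
$$\mathbb E\|g_t\|^2\le4L\Phi_t+8G^2+\frac{\sigma^2}{NE}\le\Lambda(4\Phi_t+9D).$$
Let $\Phi=\max_{0\le t\le n}\Phi_t$. Summing over the iterations and using $nh^2\Lambda=10^{-4}$, we obtain
$$\Phi_t+K_t\le1.002D+10^{-4}(4\Phi+9D).$$
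Together with Lemma 3, this gives
$$\Phi_t+\tfrac14\mathbb E\|\Pi p_t\|^2\le1.0039D+0.0014\Phi.$$
Maximizing over $t$ shows that $\Phi\le1.01D$. Substituting this back proves the lemma. ∎

We now turn boundedness into a decrease of the loss. Let
$$P_t=p_t^\top e_0=u_0-h\sum_{s\le t}g_s,\qquad V_t=\mathbb E\langle P_t,w_t-w^*\rangle.$$
The updates give the identity
$$V_t-V_{t-1}=h\,\mathbb E\langle P_{t-1},u_{t-1}\rangle-h\,\mathbb E\langle\nabla F(w_t),w_t-w^*\rangle.\tag{6}$$
Apply Lemma 4 with the projections onto $\operatorname{span}(e_0)$ and $\operatorname{span}(e_0,a_t)$. As $4\|a_t\|\le6$, we get
$$\mathbb E\|P_t\|^2\le4.04D\quad(t\le n),\qquad\mathbb E\langle P_t,u_t\rangle\le6(1.01D-\Phi_t)\quad(t<n).\tag{7}$$
Independence gives $V_0=0$. The Cauchy–Schwarz inequality and strong convexity give
$$|V_n|\le\sqrt{4.04D\cdot2.02D/\mu}\le3D/\sqrt\mu.$$
Also $(nh)^2\ge10^3/\mu$. Summing (6) therefore yields
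$$\frac1n\sum_{t=1}^n\mathbb E\langle\nabla F(w_t),w_t-w^*\rangle+\frac6n\sum_{t=0}^{n-1}\Phi_t\le6.16\,D.\tag{8}$$
Let $\bar\Phi=\frac1n\sum_{t=1}^n\Phi_t$. By convexity, the first term of (8) is at least $\bar\Phi$. By Lemma 4, the second is at least $6\bar\Phi-6.06D/n$. Thus $7\bar\Phi\le6.17D$, and
$$\mathbb EF(\hat w)-F^*\le\bar\Phi\le0.9D.\qquad∎$$

## Appendix C: Proof of Theorem 2

For $s<S$ we have $D_s>\varepsilon$, and so
$$\beta_s:=\frac{\sigma^2}{E_sN\Lambda_sD_s}\le\sqrt{\varepsilon/D_s}\le1.$$
Theorem 1 applies to every stage and gives the accuracy claim.

The stage lengths satisfy $n_s\lesssim\Lambda_s/\mu=\kappa+G^2/(\mu D_s)$ and $m_s\lesssim M$. Summing geometric series gives
$$\sum_s\beta_s\lesssim1,\qquad\sum_sn_s\lesssim\kappa S+\chi,\qquad\sum_s\sqrt{n_s}\lesssim S\sqrt\kappa+\sqrt\chi.\tag{9}$$
This bounds $R$. Likewise,
$$T\le2\sum_sn_sE_s\lesssim R+\sum_s\frac{\sigma^2}{\mu N\sqrt{\varepsilon D_s}}\lesssim R+\frac{\sigma^2}{\mu N\varepsilon}.$$
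It remains to count bits. Let $\overline{\mathbb E}$ denote expectation together with averaging over $i$.

*Reference messages.* By (3), the vectors produced in Step 1 of stage $s$ satisfy
$$\overline{\mathbb E}\|\hat g^i-\nabla f_i(w^*)\|^2\le4v_s,\qquad\overline{\mathbb E}\|c^i-\nabla f_i(w^*)\|^2\le5v_s.\tag{10}$$
The definitions give $n_s\le2n_{s-1}$, $E_s\le2E_{s-1}$ and $\Lambda_{s-1}D_{s-1}\le2\Lambda_sD_s$. Hence $v_{s-1}\le4v_s$.

For $s\ge1$, the vector encoded in Step 1 thus has mean square $O(v_s)$. By Lemma 1 and Jensen's inequality, it costs $O(d)$ bits. For $s=0$, its mean square is $O(v_0+\zeta^2)$ and $v_0\ge L\Delta$. Its cost is then $O(d+d\ln(1+\zeta^2/(L\Delta)))$.

*Window messages.* Fix a stage and drop its index. From (1) and $\lambda_t\le2$,
$$\frac1{d\tau_t^2}\le\frac{m^2}{nN\Lambda D}.\tag{11}$$
By (3), (10) and Lemma 4, we have $\overline{\mathbb E}\|\nabla F_i(w_j)-c^i\|^2\lesssim v$ for every $j$. The gradient errors are martingale differences. With $\ell=\ell_t\le n$, it follows that
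$$\overline{\mathbb E}\|U^i_t-\ell c^i\|^2\lesssim\frac{\ell\sigma^2}E+\ell^2v\lesssim\frac{\ell\sigma^2}E+\ell^2\Lambda D.$$
By Lemma 1, (11) and Jensen's inequality, round $t$ costs
$$O\Big(1+d\ln\Big(1+\frac{m^2\beta\ell}n+\frac{m^2\ell^2}{nN}\Big)\Big)$$
bits per client.

There are $m$ possible values of $\ell$, and each occurs $n/(2\ell)$ times. We use $\ln(1+x+y)\le x+\ln(1+y)$ and the bound
$$\sum_{j\ge0}2^{-j}\ln(1+4^j/x^2)\lesssim1/x\qquad(x>0),$$
which follows by splitting the sum at $2^j=x$. Taking $x=\sqrt{nN}/m$ in this bound, the window messages of the stage cost
$$O\big(n+d\beta m^3+dm\sqrt{n/N}\big).$$
Summing with (9) proves the first bound on $B$.

*Identical clients.* Now $c^i=0$. Let $A_t=\sum_{j=t^-+1}^t\nabla F(w_j)$. By (4) and Lemma 4, $\mathbb E\|A_t\|^2\lesssim\ell^2\Lambda D$. We also have
$$A_t=\frac{P_{t^-}-P_t}h-\sum_{j=t^-+1}^t\big(g_j-\nabla F(w_j)\big).$$
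By (7), this gives $\mathbb E\|A_t\|^2\lesssim D/h^2+\ell\Lambda D\lesssim n\Lambda D$. Therefore
$$\frac{\overline{\mathbb E}\|U^i_t\|^2}{d\tau_t^2}\lesssim m^2\Big(\frac{\beta\ell}n+\frac{\min\{\ell^2,n\}}{nN}\Big).$$
The sum of $\min\{\ell,n/\ell\}$ over powers of two is $O(\sqrt n)$. Using $\ln(1+x)\le x$, the stage costs $O(n+d\beta m^3+dm^2\sqrt n/N)$ bits per client. Summing with (9) completes the proof. ∎

## Appendix D: Proof of Theorem 3

The proofs above remain valid if the objective and the starting point are determined by earlier randomness. In that case $\Delta$ and $\zeta^2$ need only bound the corresponding expectations.

We construct an epoch that halves a bound $D$ on the expected excess loss. Let
$$\rho=L/q\ge\mu,\qquad J=\lceil4\sqrt{\rho/\mu}\rceil,\qquad\delta=D/(4CJ),$$
where $C\ge1$ is the absolute constant in (14) below. Put $\alpha_k=k/(2\rho)$ and $A_k=k(k+1)/(4\rho)$. Then $A_k=A_{k-1}+\alpha_k$ and $\alpha_k^2\le A_k/\rho$.

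Let $y_0=z_0$ be the starting point. For $k=1,\dots,J$, do the following.

1. Set $x_k=(A_{k-1}y_{k-1}+\alpha_kz_{k-1})/A_k$ and $H_k=F+\frac\rho2\|\cdot-x_k\|^2$. Each client adds this quadratic to its loss. We use $\rho$ as the strong convexity parameter, so the condition number is $q+1$.
2. Starting from $y_{k-1}$, minimize $H_k$ to expected accuracy $\delta$ by Theorem 2. Run one more stage with parameter $\delta$ and the smallest admissible $E$. Call its iterates $w_1,\dots,w_n$ and its output $y_k$.
3. Each client averages $E$ fresh stochastic gradients of $F_i$ at each of these $n$ points. It sends this average through $Q_\tau$ with $d\tau^2=N\rho\delta$. The PS averages the results into $\hat v_k$ and sets $z_k=z_{k-1}-\alpha_k\hat v_k$.

*One outer step.* Let $w^\dagger$ minimize $H_k$, and define
$$v_k=\frac1n\sum_t\nabla F(w_t),\qquad\gamma_k=\frac1n\sum_t\nabla H_k(w_t)=v_k+\rho(y_k-x_k),$$
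$$\eta_k=\frac1n\sum_t\langle\nabla H_k(w_t),w_t-y_k\rangle.$$
Replacing $H_k$ by $F$ in $\eta_k$ decreases it by $\frac\rho n\sum_t\|w_t-y_k\|^2$. Averaging the tangent inequalities of $F$ at the points $w_t$ therefore gives
$$F(w)\ge F(y_k)+\langle v_k,w-y_k\rangle-\eta_k\qquad\text{for all }w.\tag{12}$$
Conditionally on everything before Step 3, $\hat v_k$ has mean $v_k$. We claim that
$$\mathbb E\|\hat v_k-v_k\|^2\lesssim\rho\delta,\qquad\mathbb E\|\gamma_k\|^2\lesssim\rho\delta,\qquad\mathbb E\eta_k\lesssim\delta.\tag{13}$$

The first bound follows from $\sigma^2/(NnE)\le\Lambda\delta/n\le\rho\delta$ and the choice of $\tau$.

For the second, $\gamma_k$ equals $(P_0-P_n)/(nh)$ minus the average gradient error of the stage. Now use (7) and $(nh)^2\ge10^3/\rho$.

For the third, write
$$\eta_k=\frac1n\sum_t\langle\nabla H_k(w_t),w_t-w^\dagger\rangle+\langle\gamma_k,w^\dagger-y_k\rangle.$$
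Apply (8) to the first term. Apply the Cauchy–Schwarz inequality and $\mathbb E\|y_k-w^\dagger\|^2\le2\delta/\rho$ to the second.

*Convergence of the epoch.* Let $\Psi_k=\mathbb E\big[A_k(F(y_k)-F^*)+\frac12\|z_k-w^*\|^2\big]$. Use (12) at $y_{k-1}$ with weight $A_{k-1}$ and at $w^*$ with weight $\alpha_k$. Expanding $\|z_k-w^*\|^2$ then gives
$$\Psi_k-\Psi_{k-1}\le A_k\mathbb E\big[\eta_k+\langle v_k,y_k-x_k\rangle\big]+\tfrac{\alpha_k^2}2\mathbb E\|\hat v_k\|^2.$$
Moreover, $\langle v_k,y_k-x_k\rangle=\langle v_k,\gamma_k-v_k\rangle/\rho\le(\|\gamma_k\|^2-\|v_k\|^2)/(2\rho)$. With $\alpha_k^2\le A_k/\rho$ and (13), we obtain
$$\Psi_k-\Psi_{k-1}\le CA_k\delta.\tag{14}$$
Since $\Psi_0\le D/\mu$,
$$\mathbb EF(y_J)-F^*\le\frac{4\rho D}{\mu J^2}+CJ\delta\le\frac D2.$$

*Initial bounds for the inner problems.* Inductively, (14) gives $\Psi_{k-1}\lesssim D/\mu$, because $A_J\lesssim1/\mu$. Hence
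$$\mathbb E\|z_{k-1}-w^*\|^2\lesssim D/\mu,\qquad\mathbb EF(y_{k-1})-F^*\lesssim\kappa D.$$
The point $x_k$ lies between $y_{k-1}$ and $z_{k-1}$, so strong convexity yields $\mathbb EH_k(y_{k-1})-F^*\lesssim\kappa^2D$. Since $H_k\ge F$, this bounds the initial gap in Step 2. It also gives $\mathbb EF(w^\dagger)-F^*\lesssim\kappa^2D$ and, by Lemma 4, $\mathbb EF(w_t)-F^*\lesssim\kappa^2D$.

The local gradients of the inner problem at $w^\dagger$ are $\nabla F_i(w^\dagger)-\nabla F(w^\dagger)$. By (3), their mean square is $O(\zeta^2+L\kappa^2D)$.

*Costs.* Each outer step has $O(\log2\kappa)$ stages. By Theorem 2 and the stage costs in Appendix C, Step 2 uses $\widetilde O(q)$ rounds, time $\widetilde O(q)+O(\sigma^2/(\rho N\delta))$, and $\widetilde O(d+d\sqrt q/\nu+q)$ bits per client.

Step 3 takes one round and no more time than Step 2. The vector it encodes has mean square $O(\zeta^2+L\kappa^2D+N\rho\delta)$, so it costs $\widetilde O(d)$ bits.

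Multiply these costs by $J\lesssim\sqrt{\kappa/q}$. The noise term of the epoch is $O(J\sigma^2/(\rho N\delta))=O(\sigma^2/(\mu ND))$. Running epochs with $D=\Delta,\Delta/2,\dots$ while $D>\varepsilon$ proves the theorem. ∎

## Appendix E: Proof of Proposition 1

Let $F_i(w)=\frac\mu2\|w-\vartheta\|^2$, with gradient noise $\mathcal N(0,\frac{\sigma^2}dI)$. Each gradient reveals an independent Gaussian sample with mean $\vartheta$. Give every client its $T$ samples in advance.

Their average is $\vartheta+Z_i$, where $Z_i\sim\mathcal N(0,s^2I)$ and $s^2=\sigma^2/(\mu^2dT)$. The deviations from the average are independent of it, and their law does not depend on $\vartheta$. They can be treated as private randomness.

Fix $\vartheta$ and all randomness known to the PS, and let $Y$ be the uplink transcript. The probability of a transcript is a product of one factor per client. The $Z_i$ therefore remain independent given $Y$. With $M_i=\mathbb E[Z_i\mid Y]$, this implies
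$$\mathbb E\langle M_i,M_j\rangle=\mathbb E\langle Z_i,Z_j\rangle=0\qquad(i\ne j).$$

A distribution with mean $x$ has relative entropy at least $\|x\|^2/(2s^2)$ from $\mathcal N(0,s^2I)$. Hence $\sum_i\mathbb E\|M_i\|^2\le2s^2H(Y)$, and the entropy $H(Y)$ is at most the expected transcript length.

The score of $Y$ with respect to $\vartheta$ is $s^{-2}\sum_iM_i$. After averaging over the fixed randomness, the trace of its Fisher information is at most $2NB/s^2$.

Give $\vartheta$ the prior proportional to $\prod_j\cos^2(\pi\vartheta_j/(2s))$ on $[-s,s]^d$. Its Fisher information has trace $\pi^2d/s^2$. On this cube, $F(0)-F^*\le\mu ds^2/2\le\Delta$.

The van Trees inequality [34] states that the Bayes squared error is at least $d^2$ divided by the sum of the prior trace and the expected data trace. Thus
$$\mathbb E[F(\hat w)-F^*]\ge\frac\mu2\cdot\frac{d^2s^2}{\pi^2d+2NB}=\frac{\sigma^2}{2\mu T(\pi^2+2NB/d)}.\qquad∎$$
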